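\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPTw}{\mathrm{OPT}^{\mathrm{wF}}}
\newcommand{\OPTf}{\mathrm{OPT}^{\mathrm{fwd}}}
\newcommand{\OPTwf}{\mathrm{OPT}^{\mathrm{wF,fwd}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bF}{\mathbb F}

\begin{document}

\title{Tight Approximability of Minimum Forward and Non-Forward\\ Weakly Fundamental Cycle Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
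A cycle basis is weakly fundamental if its cycles can be ordered so that each contains an arc missing from all earlier ones, and it is forward if all its cycles are directed. Riccardi and Lindner proved that finding a minimum-weight forward weakly fundamental cycle basis is APX-hard, by a reduction from the non-forward problem, whose APX-hardness is due to Rizzi. We determine the approximability of both problems up to a constant factor.

First, we give a deterministic $O(\log n)$-approximation algorithm for the forward problem on arbitrary digraphs with $n$ vertices and non-negative weights. The guarantee holds against the lightest forward cycle basis of any kind, so it also applies to forward integral cycle bases.

Second, we show that for some constant $\gamma>0$ both problems are NP-hard to approximate within $\gamma\log n$, even for unit weights and bounded degree. Hence, unless $\mathrm P=\mathrm{NP}$, neither problem is in APX, and both our algorithm and Rizzi's logarithmic approximation for the non-forward problem are optimal up to a constant factor.
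\end{abstract}

\noindent\emph{Keywords:} cycle bases, forward cycle bases, weakly fundamental cycle bases, approximation algorithms, hardness of approximation, depth-robust graphs

\section{Introduction}

Many models impose one constraint for each cycle of a network, and a cycle basis reduces these constraints to a short list. Which bases may be used depends on the model. In periodic timetabling the basis has to be integral \cite{LP}, and bases made of directed cycles, called forward bases, can speed up the solution process \cite{MLE}. Weakly fundamental bases are a natural source of integral bases, as their integrality is certified by an ordering of the cycles. We refer to Kavitha et al.\ \cite{survey} for a survey.

Without the ordering requirement, a minimum-weight basis can be found in polynomial time. This was shown by Horton \cite{Horton} for undirected graphs and by Gleiss, Leydold, and Stadler \cite{GLS} for forward bases. Rizzi \cite{Rizzi} proved that the minimum-weight weakly fundamental cycle basis problem is APX-hard and gave an $O(\log n)$-approximation algorithm. Recently, Riccardi and Lindner \cite{RL} showed that every digraph with a forward basis has a weakly fundamental one, and that finding the lightest such basis is APX-hard as well. To our knowledge, no super-constant lower bound was known for either problem, and no logarithmic approximation was known for the forward problem.

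We close both gaps. The forward problem can be approximated within $O(\log n)$ on all digraphs (Theorem~\ref{thm:approx}), and both problems are NP-hard to approximate within $\gamma\log n$ for some $\gamma>0$ (Theorem~\ref{thm:hard}). Table~\ref{tab:results} compares these bounds with the earlier ones.

\begin{table}[htbp]
\centering
\caption{Approximability of minimum-weight weakly fundamental cycle bases.}
\label{tab:results}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Non-forward} & \textbf{Forward}\\
\midrule
Earlier lower bound & APX-hard \cite{Rizzi} & APX-hard \cite{RL}\\
New lower bound & $\Omega(\log n)$ (Theorem~\ref{thm:hard}) & $\Omega(\log n)$ (Theorem~\ref{thm:hard})\\
Upper bound & $O(\log n)$ \cite{Rizzi} & $O(\log n)$ (Theorem~\ref{thm:approx})\\
\bottomrule
\end{tabular}
\end{table}

The proofs borrow several ideas. The algorithm applies region growing \cite{GVY}, with Bartal's choice of centers \cite{Bartal}, to a family of directed cycles. The reduction represents inference rules by short cycles, as is done in hardness proofs for discrete Morse matchings \cite{BLPS,BR}; see \cite{TT} for a related result on weak saturation. In those problems the admissible cycles are prescribed, whereas we must control all cycles up to logarithmic length. For this we use Schnitger's depth-robust graphs \cite{Schnitger}, in a role similar to the one they have in proofs of space \cite{DFKP}, and a high-girth lift in the spirit of \cite{FV,Kun}. The last step of the construction combines Margulis's idea of reducing free matrix groups modulo a prime \cite{Margulis} with the principle, familiar from combinatorial cost \cite{AGN}, that one long cycle pays for a whole ladder of squares.

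Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:approx} contains the approximation algorithm. In Section~\ref{sec:gadget} we translate a label cover instance into a gadget graph and study its short cycles. In Section~\ref{sec:hard} we join many copies of the gadget and prove the lower bound. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries and basic tools}\label{sec:prelim}

Graphs and digraphs are finite and have no loops or parallel edges, but a digraph may contain two opposite arcs. We write $[t]=\{1,\dots,t\}$. A \emph{cycle} repeats no vertex. In a digraph it may traverse arcs in either direction, unless it is called \emph{directed}. Components are weak components. A \emph{cycle basis} is a set of cycles whose signed incidence vectors form a basis of the real cycle space, where an undirected graph is oriented arbitrarily. Its size is the \emph{cycle rank} $\mu$, the number of edges minus the number of vertices plus the number of components. Weights $w$ are non-negative rationals. The weight of a cycle is the sum of its edge weights, and the weight of a basis is the sum of its cycle weights.

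\begin{definition}[classes of cycle bases]
A sequence of cycles is \emph{weakly fundamental} if each of them has an edge that lies on no earlier one. Such cycles are linearly independent, and $\mu$ of them form a \emph{weakly fundamental cycle basis}. A cycle basis is \emph{integral} if every cycle is an integer combination of its members, and \emph{forward} if all its members are directed.
\end{definition}

Weakly fundamental bases are integral \cite{survey}. We denote by $\OPTw$, $\OPTf$, and $\OPTwf$ the minimum weight of a weakly fundamental, a forward, and a forward weakly fundamental cycle basis. Bases of the last two kinds exist exactly when each block is strongly connected or a single arc; see \cite{GLS} and \cite[Proposition~3.1]{RL}.

\begin{observation}\label{obs:insert}
Start with the vertices of a graph and insert its edges one at a time. Whenever the ends of the inserted edge are already connected, record a cycle through this edge in the current graph. The recorded cycles form a weakly fundamental cycle basis.
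\end{observation}

\begin{lemma}\label{lem:path}
Let $C_1,\dots,C_\mu$ be a weakly fundamental cycle basis, in a weakly fundamental order, and let $H_i$ be the spanning subgraph with the edges of $C_1,\dots,C_i$. Then the intersection of $C_i$ with a component of $H_{i-1}$ is empty or a path, possibly a single vertex.
\end{lemma}
\begin{proof}
The numbers $\mu(H_i)$ increase strictly from $0$ to at most $\mu$, so each step increases them by one. Suppose that $C_i$ has $s\ge1$ edges outside $H_{i-1}$. Removing them splits $C_i$ into $s$ paths. If these lie in $t$ components of $H_{i-1}$, then $1=\mu(H_i)-\mu(H_{i-1})=s-(t-1)$. Hence $s=t$.
\end{proof}

The lower bound relies on three known results. A \emph{label cover instance} consists of a graph $(V,E)$ and a relation $R_{uv}\subseteq[q]^2$ for each edge $uv$. A labeling $\varphi:V\to[q]$ \emph{satisfies} $uv$ if $(\varphi(u),\varphi(v))\in R_{uv}$.

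\begin{proposition}[\cite{ALMSS,Raz,Feige}]\label{prop:lc}
For every $\sigma>0$ there are integers $q\ge5$ and $r\ge2$ such that, for label cover instances with $q$ labels on $r$-regular graphs, it is NP-hard to distinguish \emph{yes-instances}, in which some labeling satisfies all edges, from \emph{no-instances}, in which every labeling satisfies at most $\sigma|E|$ edges.
\end{proposition}

The usual formulation has a bipartite graph with constant degrees $r_1$ and $r_2$ on its two sides. Replacing each vertex of degree $r_i$ by $r_i$ clones makes it regular and preserves the optimal fraction of satisfied edges.

Call a graph on $n$ vertices an \emph{$\varepsilon$-expander} if, for every set $Y$ of at least $\varepsilon n$ vertices, fewer than $\varepsilon n$ vertices have no neighbor in $Y$.

\begin{proposition}[\cite{LPS}]\label{prop:exp}
For every fixed $\varepsilon>0$ and all sufficiently large $n$, one can construct in time $n^{O(1)}$ an $\varepsilon$-expander on $n$ vertices with maximum degree $O(1)$ and girth $\Omega(\log n)$.
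\end{proposition}

To obtain this form, take a non-bipartite Ramanujan graph from \cite{LPS} of large constant degree with between $n$ and $2n$ vertices, restrict it to any $n$ vertices, and apply the expander mixing lemma.

\begin{proposition}[Schnitger \cite{Schnitger}; see also {\cite[Section~3.2]{BC}}]\label{prop:dr}
There are constants $c_0>0$ and $\Delta_0$ such that for every $d\ge2$ there is an acyclic digraph with $m_0\le d^{O(1)}$ vertices and in-degree at most $\Delta_0$ that, after deleting any set of at most $c_0m_0$ vertices, still has a directed path with more than $d$ vertices.
\end{proposition}

\section{Approximation of forward weakly fundamental cycle bases}\label{sec:approx}

Cycle bases split over blocks, so we assume that the digraph $D$ is strongly connected and has at least one arc. Call two arcs \emph{equivalent} if they lie on the same cycles. This holds for distinct arcs exactly when deleting either one turns the other into a bridge. Let $S$ contain one arc of each equivalence class, and for $e\in S$ let $C_e$ be a directed cycle of minimum weight through $e$. Since $C_e$ contains the whole class of $e$, these cycles cover $D$.

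\begin{lemma}[Lower bound]\label{lem:lb}
We have $\sum_{e\in S}w(C_e)\le3\,\OPTf(D)$.
\end{lemma}
\begin{proof}
Let $S'\subseteq S$, and let $D-S'$ have $t$ components. The digraph $D$ has no bridge, and two arcs that form a cut are equivalent. So if $t\ge2$, at least three arcs of $S'$ enter or leave each component, and $t\le2|S'|/3$. In all cases,
\[
\mu(D)-\mu(D-S')=|S'|-(t-1)\ge|S'|/3 .
\]
Thus at least $|S'|/3$ cycles of a minimum forward basis meet $S'$. By Hall's theorem, we can assign to each $e\in S$ a basis cycle through $e$, using each cycle at most three times. The cycle assigned to $e$ is directed, so its weight is at least $w(C_e)$.
\end{proof}

Let $\eta=\frac1{|S|}\sum_{e\in S}w(C_e)$. If $\eta=0$, then all weights vanish, every basis is optimal, and we may use unit weights instead. So assume $\eta>0$, and put $\ell(e)=\lfloor w(C_e)/\eta\rfloor+1$, $\ell(X)=\sum_{e\in X}\ell(e)$, and $L=\ell(S)$. Then
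\begin{equation}\label{eq:scale}
w(C_e)\le\eta\,\ell(e),\qquad L\le2|S|,\qquad \eta L\le6\,\OPTf(D).
\end{equation}

For $X\subseteq S$ let $D[X]=\bigcup_{e\in X}C_e$. For a vertex $v$ and $e\in X$, let $\dist_X(v,e)$ be the minimum of $\ell(e_1)+\dots+\ell(e_t)$ over all sequences $e_1,\dots,e_t=e$ in $X$ such that $v$ lies on $C_{e_1}$ and consecutive cycles share a vertex. It is infinite if there is no such sequence. We say that $X$ has \emph{radius at most $\rho$ around $v$} if $\dist_X(v,e)\le\rho$ for all $e\in X$. In that case, splicing the cycles of a shortest sequence gives a closed directed walk $P_e$ in $D[X]$ that starts at $v$, covers $C_e$, and has weight at most $\eta\rho$.

Put $h=\lceil\log_2L\rceil$ and $\rho_i=2^{h+1-i}$ for $0\le i\le h$.

\begin{lemma}[Nested clusters]\label{lem:clusters}
In polynomial time one can compute subsets of $S$, called \emph{clusters}, on levels $0,\dots,h$, such that:
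\begin{enumerate}
\item The only cluster of level $0$ is $S$. Each cluster of level $i\ge1$ lies in a cluster of level $i-1$.
\item The clusters $X$ of level $i$ have radius at most $\rho_i$, and their digraphs $D[X]$ are vertex-disjoint.
\item If $\lev(e)$ is the largest level of a cluster containing $e$, then $\sum_{e\in S}\rho_{\lev(e)}\le(8\ln L+2)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $S$ has radius at most $L\le\rho_0$. To split a cluster $X$ of level $i-1<h$, set $R=X$ and repeat the following step until $R$ is empty. For a vertex $v$ of $D[R]$ and an integer $\rho$, define
\[
f_v(\rho)=\sum_{e\in R}\min\bigl\{\ell(e),\ \max\{0,\ \rho-\dist_R(v,e)+\ell(e)\}\bigr\}.
\]
Choose $v$ maximizing $f_v(\rho_i/2)$. Since $1\le f_v(\rho_i/2)\le f_v(\rho_i)\le\ell(X)$, some integer $\rho$ with $\rho_i/2\le\rho<\rho_i$ satisfies
\[
\ln\frac{f_v(\rho+1)}{f_v(\rho)}\le\frac2{\rho_i}\ln\frac{\ell(X)}{f_v(\rho_i/2)} .
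\]
Let $Y=\{e\in R:\dist_R(v,e)\le\rho\}$ and $Y'=\{e\in R:\rho<\dist_R(v,e)\le\rho+\ell(e)\}$. Make $Y$ a cluster of level $i$ if it is non-empty, and remove $Y\cup Y'$ from $R$. The set $Y$ has radius at most $\rho$ around $v$. Every element whose cycle contains $v$ or meets $D[Y]$ is removed. This proves termination and the first two claims.

We have $f_v(\rho+1)-f_v(\rho)=|Y'|$ and $f_v(\rho+1)\le\ell(Y\cup Y')$. The inequality $1-1/x\le\ln x$ therefore gives
\[
|Y'|\le\frac2{\rho_i}\,\ell(Y\cup Y')\ln\frac{\ell(X)}{f_v(\rho_i/2)} .
\]
Let $a_j(e)$ be the value of $\ell$ on the cluster of level $j$ containing $e$, or $1$ if there is none. A cluster $X'\subseteq Y$ of level $i+1$ has radius at most $\rho_i/2$ around some $v'$. Hence $\ell(X')\le f_{v'}(\rho_i/2)\le f_v(\rho_i/2)$, where both functions refer to the set $R$ from which $Y$ was taken. It follows that
\[
\rho_{i-1}|Y'|\le4\sum_{e\in Y\cup Y'}\ell(e)\ln\frac{a_{i-1}(e)}{a_{i+1}(e)} .
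\]
Sum this over all steps on all levels. The left side becomes the sum of $\rho_{\lev(e)}$ over all $e$ with $\lev(e)<h$. On the right, the logarithms for a fixed $e$ telescope to at most $2\ln L$. Finally, the elements with $\lev(e)=h$ contribute at most $2|S|\le2L$.
\end{proof}

\begin{theorem}[Logarithmic approximation]\label{thm:approx}
Let $D$ be a weighted digraph with $n$ vertices that has a forward cycle basis. In polynomial time one can compute a forward weakly fundamental cycle basis of weight $O(\log n)\cdot\OPTf(D)$. In particular, the minimum-weight forward weakly fundamental and forward integral cycle basis problems have $O(\log n)$-approximation algorithms.
\end{theorem}
\begin{proof}
We apply Observation~\ref{obs:insert}. For $i=h,\dots,0$ and each cluster $X$ of level $i$, we insert the missing arcs of $D[X]$. Let $X$ have radius at most $\rho_i$ around $v$. When we reach $X$, the current components within $D[X]$ are single vertices and the digraphs $D[Y]$ of the clusters $Y\subseteq X$ of level $i+1$. Call them \emph{parts}. Within a part, every vertex reaches every other by a directed walk of weight at most $\eta\rho_i$, because the clusters of level $i+1$ have radius at most $\rho_i/2$.

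Traverse the closed walks $P_e$, $e\in X$, one after another, and insert each missing arc when it is met. At any time, the component of $v$ is made up of the parts visited so far. Suppose that the inserted arc $(x,y)$ has both ends in this component. Then the part of $y$ contains a previously visited vertex $y'$. Go from $y$ to $y'$ within this part. If $y'$ was visited on the current walk, follow that walk to $x$. Otherwise follow an earlier walk from $y'$ to $v$, and then the current walk to $x$. Together with $(x,y)$, this is a closed directed walk of weight at most $3\eta\rho_i$. It contains a directed cycle through $(x,y)$, which we record.

Charge this cycle to the arc $e\in S$ equivalent to $(x,y)$. Each $e$ is charged at most once, because the recorded cycle contains the whole class of $e$. Moreover $\lev(e)\le i$, since otherwise $C_e$, and with it $(x,y)$, would have been inserted before. By Lemma~\ref{lem:clusters} and \eqref{eq:scale}, the total weight is at most
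\[
3\eta\sum_{e\in S}\rho_{\lev(e)}\le18\,\bigl(8\ln(2n^2)+2\bigr)\,\OPTf(D).\qedhere
\]
\end{proof}

\section{Results on a gadget graph for label cover}\label{sec:gadget}

The gadget consists of stars joined by further edges. Each star has one pair of legs for each label. When a basis is built as in Observation~\ref{obs:insert}, the first leg of a star costs nothing, and this free leg amounts to the choice of a label. Further pairs can be attached cheaply only by short cycles that pass through the center from one pair to another. We arrange that many such cycles appear only when the legs already present encode a good labeling.

Put $c=c_0/4$ and $\sigma=\frac14(c/768)^2$, and take $q$ and $r$ from Proposition~\ref{prop:lc}. These are absolute constants. Fix an instance $\Phi$ on an $r$-regular graph $(V,E)$, where we may assume that $N=|V|$ is large. Let
\[
k=\lceil\log_2N\rceil,\qquad d=\lceil\log_{3/2}(3qk)\rceil .
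\]
A cycle is \emph{short} if it has at most $k$ edges, and \emph{long} otherwise.

We need an acyclic digraph $J$ of bounded degree on a vertex set $[m]$, with $k\le m\le N^{O(1)}$, whose arcs $(i,j)$ satisfy $i<j$, whose only source is $1$, and such that
\begin{equation}\label{eq:dr}
\text{deleting at most $2cm$ vertices leaves a directed path with more than $d$ vertices.}
\end{equation}
In the digraph of Proposition~\ref{prop:dr}, at most $c_0m_0/2$ vertices have out-degree above $2\Delta_0/c_0$. Isolating them gives a digraph of bounded degree with property \eqref{eq:dr}. Exhaustive search finds such a digraph in time $2^{d^{O(1)}}$, which is polynomial since $d=O(\log\log N)$. To obtain $J$, take $k$ disjoint copies, number the vertices in topological order, and add all arcs $(j,j+1)$. Property \eqref{eq:dr} persists, as some copy loses at most a fraction $2c$ of its vertices.

\subsection{A system of rules}

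The pairs $(v,j)\in V\times[m]$ are called \emph{sites}, and $Z_0=Nm$ is their number. Each site has $2q-1$ \emph{atoms}, numbered $1,\dots,2q-1$. For $\alpha\in[q]$, atom number $2\alpha-1$ of $(v,j)$ is the \emph{label atom} $[v,j,\alpha]$. The atoms with even numbers are \emph{link atoms}.

Put $\varepsilon_1=\min\{c,1/(4q)\}$ and $\varepsilon_2=1/(qr)$. Fix an $\varepsilon_1$-expander on $[m]$ and an $\varepsilon_2$-expander on $E\times[m]$, both of bounded degree, and write $\cN(\cdot)$ for closed neighborhoods in them. Fix also an injection $\tau$ from the sites to $E\times[m]$. A \emph{rule} has a set of atoms as \emph{premises} and one atom as its \emph{conclusion}. We use the following rules.
\begin{enumerate}
\item[(R1)] For each label atom $[v,j,\alpha]$ with $j\ge2$, there is a rule with this conclusion. Its premises are the atoms $[v,i,\alpha]$ for all arcs $(i,j)$ of $J$.
\item[(R2)] For a site $s$, let $E_s$ be the set of edges that occur in pairs of $\cN(\tau(s))$. For each link atom $a$ of $s$ and each labeling $\psi$ of the ends of the edges in $E_s$ that satisfies all of $E_s$, there is a rule with conclusion $a$. Its premises are the atoms $[v,i,\psi(v)]$ with $(e,j)\in\cN(\tau(s))$, $v\in e$, and $i\in\cN(j)$.
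\end{enumerate}
Every rule has at least one premise, and its premises are label atoms of distinct sites. Call a rule \emph{incident} with the sites of its premises and of its conclusion. The resulting incidence graph has maximum degree at most an absolute constant $\Delta$.

Given a set $F_0$ of atoms, let $F_t$ consist of $F_{t-1}$ and the conclusions of all rules whose premises lie in $F_{t-1}$.

\begin{lemma}\label{lem:rules}
If $\Phi$ is a no-instance and $|F_0|\le96Z_0$, then at most $Z_0/2$ link atoms are conclusions of rules with all premises in $F_d$.
\end{lemma}
\begin{proof}
Let $\cL(v)$ be the set of labels $\alpha$ such that $[v,j,\alpha]\in F_0$ for at least $cm$ indices $j$. Then $\sum_v|\cL(v)|\le96N/c$. At most $N/8$ vertices have $|\cL(v)|>768/c$, and at most $|E|/4$ edges meet them. Call an edge $uv$ \emph{bad} if $R_{uv}$ is disjoint from $\cL(u)\times\cL(v)$. Choose labels independently and uniformly from the non-empty lists, and label the other vertices arbitrarily. An edge that is not bad and has two lists of size at most $768/c$ is satisfied with probability at least $(c/768)^2=4\sigma$. So there are at most $|E|/4$ such edges, and at least half of all edges are bad.

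For $\alpha\notin\cL(v)$, the set $B(v,\alpha)=\{j:[v,j,\alpha]\notin F_d\}$ has more than $cm$ elements. Otherwise \eqref{eq:dr} gives a directed path in $J$ with more than $d$ vertices $j$, all with $[v,j,\alpha]\in F_d\setminus F_0$. A label atom is the conclusion of at most one rule, so the rounds in which these atoms are added increase strictly along the path. This is impossible in $d$ rounds.

Say that $(uv,j)\in E\times[m]$ \emph{passes} if, for some $(\alpha,\beta)\in R_{uv}$, the set $F_d$ contains $[u,i,\alpha]$ and $[v,i,\beta]$ for all $i\in\cN(j)$. If $uv$ is bad, this forces $\cN(j)$ to miss one of the at most $2q$ sets $B(u,\alpha)$ and $B(v,\beta)$ defined above. That happens for at most $2q\varepsilon_1m\le m/2$ indices $j$. Hence at least a quarter of all pairs do not pass. As $\varepsilon_2\le1/4$, fewer than $\varepsilon_2|E|m=Z_0/(2q)$ sites $s$ have only passing pairs in $\cN(\tau(s))$. Every link atom counted in the lemma belongs to such a site.
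\end{proof}

\subsection{Lifting the rules to high girth}

We replace each site by $M$ copies, called \emph{stars}, where $M$ is chosen below. The copies of the atoms are called \emph{label wedges} and \emph{link wedges}. There are $Z=Z_0M$ stars, each with $2q-1$ wedges.

\begin{lemma}[Cells]\label{lem:cells}
In polynomial time one can find $M=N^{O(1)}$ and, for each rule $\pi$, a family of $M$ sets of wedges, called the \emph{cells} of $\pi$, such that:
\begin{enumerate}
\item[(a)] A cell of $\pi$ consists of one copy of the conclusion, its \emph{head}, and a non-empty set of copies of premises. Its wedges lie in distinct stars. Each copy of the conclusion is the head of exactly one cell of $\pi$.
\item[(b)] The incidence graph $I$ of stars and cells has bounded degree and girth greater than $2k$.
\item[(c)] If $Y$ consists of at least $M/2$ copies of one premise of $\pi$, then all but at most $M/(8\Delta)$ cells of $\pi$ contain at least three wedges of $Y$.
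\end{enumerate}
\end{lemma}
\begin{proof}
Color the sites and rules with $\chi=\Delta^2+1$ colors so that any two at distance one or two in their incidence graph have different colors. Let $\varepsilon=1/(72\chi\Delta)$, and let $X$ be an $\varepsilon$-expander on $3\chi M$ vertices from Proposition~\ref{prop:exp}, of maximum degree at most a constant $\Delta'$. Note that $\varepsilon|V(X)|=M/(24\Delta)$. Choose $M=2^{O(k)}$ divisible by $6$ and so large that $X$ has girth greater than $2k$ and that balls of radius $2k$ in graphs of maximum degree $\Delta+\Delta'$ have at most $M$ vertices.

Split $V(X)$ into $\chi$ classes of size $3M$, one for each color. Map the stars of each site injectively into the class of its color. Give each rule $3M$ \emph{candidates}, mapped bijectively onto the class of its color. A candidate receives each copy of a premise of its rule whose star is mapped to a neighbor of the candidate's image. The resulting incidence graph of stars and candidates maps to $X$ by a homomorphism that is injective on every neighborhood. So it has maximum degree at most $\Delta'$ and girth greater than $2k$.

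We now assign the heads one by one. For a rule $\pi$ and a copy of its conclusion, choose a candidate of $\pi$ that has no head yet, is non-empty, and has distance greater than $2k$ from the star of this copy in the current incidence graph. The first condition excludes fewer than $M$ candidates. So does the second, by expansion. The third excludes at most $M$, since degrees never exceed $\Delta+\Delta'$. Hence a choice exists, and adding the head keeps the girth above $2k$. The candidates that receive a head are the cells. This proves (a) and (b).

For (c), take three disjoint subsets of $Y$ of size $M/6$. By expansion, each is missed by fewer than $M/(24\Delta)$ cells of $\pi$.
\end{proof}

\subsection{The gadget and its short cycles}

\begin{definition}[gadget graph]
For each star, the graph $K$ has a \emph{center} $z$, \emph{feet} $z_1,\dots,z_{2q}$, and \emph{legs} $zz_1,\dots,zz_{2q}$. Wedge number $i$ of the star is identified with the path $z_izz_{i+1}$. For each cell, order its wedges cyclically and join the last vertex of each wedge to the first vertex of the next by a new edge, called a \emph{connector}.
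\end{definition}

Each cell thus becomes a cycle of length $O(1)$, which we also call a cell. By Lemma~\ref{lem:cells}, $K$ is simple and has bounded degree. It has $(2q+1)Z$ vertices. In the next two lemmas, edge sets are added modulo $2$.

\begin{lemma}\label{lem:short}
Every short cycle $C$ of $K$ is a sum of at most $k$ cells and contains at least two centers.
\end{lemma}
\begin{proof}
The legs form a forest, so $C$ contains a connector. Replace each connector on $C$ by the corresponding path star--cell--star in $I$. This gives a closed walk of length at most $2k$. By the girth bound, its edges form a tree, and so each is traversed an even number of times. A cell has exactly two connectors at each of its stars, and it follows that $C$ contains both or neither. Thus $C$ contains all or none of the connectors of each cell. There are at most $k$ cells of the first kind. Adding them to $C$ leaves a set of legs with all degrees even, which must be empty.

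The tree has at least two leaves. They are stars, because every cell has at least two wedges. At such a star only one cell of the sum has a wedge, and this wedge is part of $C$.
\end{proof}

\begin{lemma}[Bundles]\label{lem:bundles}
Let $\Phi$ be a no-instance, and let $\Lambda$ be a set of at most $12Z$ legs of $K$. Then $\Lambda$ can be partitioned into at least $|\Lambda|/2-Z$ non-empty \emph{bundles}, each within one star, with the following property. If all legs of a short cycle $C$ lie in $\Lambda$, then at each center on $C$ the two legs of $C$ lie in the same bundle.
\end{lemma}
\begin{proof}
If $zz_i,zz_j\in\Lambda$ with $i<j$ and no leg between them is in $\Lambda$, call the set of wedges $i,\dots,j-1$ of this star a \emph{gap}. These wedges add up to $\{zz_i,zz_j\}$. The gaps are pairwise disjoint, and there are at most $12Z$ of them.

Put $W_0=\emptyset$. For $t=1,\dots,d$, call a cell or gap \emph{active in round $t$} if at most two of its wedges lie outside $W_{t-1}$, and let $W_t$ be the set of all wedges of the cells and gaps active in round $t$. By induction $W_{t-1}\subseteq W_t$, and an active cell or gap stays active. Let $U$ be the set of link wedges that lie in \emph{cells} active in round $d$.

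\smallskip\noindent\emph{Step 1: for $C$ as in the lemma, every link wedge between the two legs of $C$ at a center is in $U$.}
Let $\cF_0$ consist of the cells given by Lemma~\ref{lem:short} and of the gaps between the two legs of $C$ at each of its centers. Then $|\cF_0|<3qk$. The wedges of these cells add up to the set of legs of $C$, and so do the wedges of these gaps. Since wedges are linearly independent over $\bF_2$, each wedge lies in an even number of members of $\cF_0$.

The incidence graph of $\cF_0$ and the wedges is a forest. Indeed, a cycle in it would use a cell, as gaps are disjoint. Identifying all wedges and gaps of each star with that star would turn it into a closed trail in $I$ of positive length at most $2k$.

Let $\cF_t$ consist of the members of $\cF_0$ that are not active in round $t$. Suppose that $a=|\cF_{t-1}|>0$. Consider the subforest formed by $\cF_{t-1}$ and the $b$ wedges of its members that lie outside $W_{t-1}$. No member of $\cF_0\setminus\cF_{t-1}$ contains one of these wedges, so each has degree at least two in the subforest. The number $f$ of edges of the subforest therefore satisfies $2b\le f<a+b$, which gives $f<2a$. The members of $\cF_t$ have degree at least three, so $|\cF_t|<\frac23|\cF_{t-1}|$. Hence $\cF_d=\emptyset$.

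A link wedge between two legs of $C$ lies in exactly one gap of $\cF_0$. By parity it lies in a cell of $\cF_0$, and this cell is active in round $d$.

\smallskip\noindent\emph{Step 2: $|U|\le Z$.}
Credit each wedge of $W_d$ to one cell or gap that contains it and is active in the round in which the wedge is added. Each cell or gap is credited with at most two wedges. Let $F_0$ be the set of atoms with at least $M/4$ copies credited to gaps. Then $|F_0|\le24Z/(M/4)=96Z_0$. We claim that for $0\le t\le d$,
\begin{equation}\label{eq:half}
\text{every atom outside $F_t$ has at most $M/2$ copies in $W_t$.}
\end{equation}
This is clear for $t=0$. Assume it for $t-1$. By Lemma~\ref{lem:cells}(c),
\begin{equation}\label{eq:few}
\text{a rule with a premise outside $F_{t-1}$ has at most $M/(8\Delta)$ cells active in round $t$.}
\end{equation}
Take an atom outside $F_t$. It occurs in at most $\Delta$ rules. Each of them has a premise outside $F_{t-1}$, whether the atom is a premise or the conclusion. So the atom has at most $M/4+2\Delta\cdot M/(8\Delta)=M/2$ copies in $W_t$, proving \eqref{eq:half}.

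A link wedge occurs in a cell only as its head. By Lemma~\ref{lem:rules}, the rules with all premises in $F_d$ contribute at most $MZ_0/2=Z/2$ wedges to $U$. There are at most $\Delta Z_0$ other rules, and by \eqref{eq:few} they contribute at most $Z/8$ wedges.

\smallskip\noindent\emph{Step 3: the partition.}
In each star, cut the sequence of legs between the two legs of every link wedge outside $U$. The bundles are the non-empty intersections of the resulting intervals with $\Lambda$. By Step~1 they have the required property. An interval that contains $j$ wedges of $U$ has $2j+2$ legs. So the number of bundles is at least $|\Lambda|/2-|U|\ge|\Lambda|/2-Z$.
\end{proof}

\section{Logarithmic hardness of the minimum-weight weakly fundamental cycle basis problems}\label{sec:hard}

The connectors of $K$ may form many independent long cycles, whatever the instance $\Phi$ is. We therefore join many copies of $K$ so that all connectors can be inserted at linear cost, without giving short cycles new ways to pass through the centers.

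\subsection{Joining copies of the gadget}

A subgraph $P$ of a graph $X$ is \emph{$k$-isometric} if any two of its vertices at distance at most $k$ in $X$ have the same distance in $P$. Suppose that we are given a family of non-empty subgraphs of $X$, called \emph{ports}, a finite group $\Gamma$, and an element $g_P\in\Gamma$ for each port $P$. The graph $X^+$ on $V(X)\times\Gamma$ consists of the copies $X\times\{x\}$, $x\in\Gamma$, and of a \emph{rail} between $(v,x)$ and $(v,g_Px)$ for each port $P$, each vertex $v$ of $P$, and each $x\in\Gamma$.

\begin{lemma}[Rails]\label{lem:rails}
Let $\delta\ge1$ be a fixed integer. Suppose that $X$ is simple with maximum degree at most $\delta$, that each vertex lies in at most $\delta$ ports, and that all ports are $k$-isometric. In time $(2^k|V(X)|)^{O(1)}$ one can construct a prime $p>k$, a group $\Gamma$, elements $g_P$ of order $p$, and the graph $X^+$, such that $X^+$ is simple and:
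\begin{enumerate}
\item[(a)] Every component of the spanning subgraph formed by the rails is $k$-isometric in $X^+$.
\item[(b)] Let $C$ be a short cycle of $X^+$ through $(z,x)$, where $z$ lies in no port. Then $X\times\{x\}$ contains a short cycle with the same two edges at $(z,x)$, each of whose edges lies on $C$ or in a copy of a port.
\end{enumerate}
\end{lemma}
\begin{proof}
An \emph{itinerary} consists of a starting vertex of $X$ and at most $k$ steps. Each step either moves along an edge of $X$ or reads a letter $P^{\pm1}$, where $P$ is a port containing the current vertex. There are at most $\theta=|V(X)|(3\delta+1)^k$ itineraries, and every walk of length at most $k$ in $X^+$ follows one. The \emph{word} of an itinerary is the freely reduced product of its letters, written from right to left.

Let $p$ be the smallest prime above $2k\theta$, and choose distinct $\xi_P\in\bF_p$ for the ports. Let $\Gamma$ be the group of invertible linear maps on the polynomials in $\bF_p[y]$ of degree at most $\delta$. Then $|\Gamma|\le p^{(\delta+1)^2}$. For a parameter $\lambda\in\bF_p$, define
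\[
g_P(f)=f+\lambda f(\xi_P)\,(y-\xi_P),\qquad\text{so that}\qquad g_P^{\,j}(f)=f+j\lambda f(\xi_P)\,(y-\xi_P).
\]
Let $\omega=P_t^{j_t}\cdots P_1^{j_1}$ be a non-empty reduced word of length at most $k$, with $j_i\ne0$ and $P_i\ne P_{i+1}$, and let $g_\omega$ be the corresponding product. As a polynomial in $\lambda$, the difference $g_\omega(f)-f$ has degree at most $t$, and its coefficient of $\lambda^t$ is
\[
j_1\cdots j_t\,f(\xi_{P_1})\Bigl(\prod_{i<t}(\xi_{P_{i+1}}-\xi_{P_i})\Bigr)(y-\xi_{P_t}).
\]
So if $f(\xi_{P_1})\neq0$, then $g_\omega(f)=f$ for at most $k$ values of $\lambda$.

Put $f_v=\prod_{P\ni v}(y-\xi_P)$. It is fixed by $g_P$ whenever $v\in P$. For every itinerary, with starting vertex $v$ and word $\omega$, we require:
\begin{enumerate}
\item[(i)] if $\omega$ is non-empty, then $g_\omega$ is not the identity;
\item[(ii)] if $\omega$ involves a port that does not contain $v$, then $g_\omega(f_v)\ne f_v$.
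\end{enumerate}
Each requirement excludes at most $k$ values of $\lambda$. For (i), take $f=1$. For (ii), remove from $\omega$ the longest right factor whose ports all contain $v$, and take $f=f_v$. As $p>2k\theta$, a suitable $\lambda$ exists, and we find it by trying all values. By (i) for words of length one and two, each $g_P$ has order $p$ and $X^+$ is simple.

For (a), consider a walk of length at most $k$ between vertices $(v,x)$ and $(v,x')$ of one rail component. Its word $\omega$ satisfies $g_\omega=x'x^{-1}$, and this element fixes $f_v$. By (ii), all ports in $\omega$ contain $v$. Thus $\omega$ describes a walk along rails with the same ends and no greater length.

For (b), regard $C$ as a closed walk starting at $(z,x)$. Its word is empty by (i). So if the walk uses rails, then two successive rail steps read mutually inverse letters of some port $P$. Between them, the walk stays in one copy of $X$ and joins two vertices of $P$. Replace these two rails and the portion between them by a shortest path in $P$, taken in the copy of $X$ where the first rail starts. The walk becomes shorter, because $P$ is $k$-isometric. Since $z$ lies in no port, the walk keeps its first and last edges and still has no interior visit to $(z,x)$. Repeat until no rails remain. The final walk lies in $X\times\{x\}$ and contains the required cycle.
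\end{proof}

We apply Lemma~\ref{lem:rails} twice. First, take the individual connectors of $K$ as ports. This gives a graph $K^+$, whose rails we call \emph{first rails}. Next, take as ports of $K^+$ the components of its rail subgraph that consist of feet. They are disjoint and $k$-isometric. This gives a graph $K^{++}$ with \emph{second rails}. It has bounded degree and $N^{O(1)}$ vertices. It consists of disjoint copies of $K$, called \emph{sheets}, together with rails between feet. Let $Z^*$ be its number of centers, so that it has $n'=(2q+1)Z^*$ vertices.

The feet and rails of $K^{++}$ form a disjoint union of Cartesian products of a port $Q$ of $K^+$ with a cycle of length greater than $k$. Delete second rails so that each product splits into \emph{prisms}, each the product of $Q$ with a path on at least $k$ and at most $2k$ vertices. The vertices in the first copy of $Q$ in a prism are called \emph{anchors}. There are at most $n'/k$ anchors. Add a balanced binary tree with one leaf for each anchor, and join each leaf to its anchor by a new path of length $k$.

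The result is our graph $G$, with unit weights. It is connected and simple, has bounded degree, and is constructed in polynomial time. Its number $n$ of vertices satisfies
\begin{equation}\label{eq:size}
n=\Theta(Z^*),\qquad k=\Theta(\log n).
\end{equation}
A cycle that uses an added edge contains a whole new path, so every short cycle of $G$ lies in $K^{++}$. No port contains a leg. Two applications of Lemma~\ref{lem:rails}(b) therefore give the following.

\begin{observation}\label{obs:sheet}
Let $C$ be a short cycle of $G$ through a center $z$. Then the sheet of $z$ contains a short cycle with the same two legs at $z$, all of whose legs lie on $C$.
\end{observation}

\subsection{Analysis of the reduction}

\begin{lemma}[Completeness]\label{lem:yes}
If $\Phi$ is a yes-instance, then $\OPTw(G)=O(n)$.
\end{lemma}
\begin{proof}
We use Observation~\ref{obs:insert}, and record $O(n/k)$ cycles of length $O(k)$ and $O(n)$ cycles of length $O(1)$.

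First insert the binary tree, the new paths, and the remaining second rails. They form a tree $T$ of diameter $O(k)$ on all vertices other than centers. Next insert the first rails. There are $O(n/k)$ of them between anchors, and we close these through $T$. The others are inserted layer by layer in each prism, each closing a $4$-cycle with the preceding layer.

In each copy of $K^+$, the copies of a connector $P$ fall into orbits of $g_P$, each of size greater than $k$. Consecutive members of an orbit form a $4$-cycle with two first rails. We close one member of each orbit through $T$, and the others successively by these $4$-cycles.

Only the legs remain. Let $\varphi$ satisfy all edges of $\Phi$. For $j=1,\dots,m$ and each star of a site $(v,j)$ in any sheet, insert the two legs of its copy of $[v,j,\varphi(v)]$. The first leg closes no cycle. If $j=1$, close the wedge through $T$. If $j\ge2$, record the cell of type (R1) that has this wedge as its head. Its other wedges are already present.

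Now run through $j=1,\dots,m$ again. In each star of a site $(v,j)$, insert the remaining legs so that the indices of the legs present always form an interval. Each new leg completes one wedge. For a link wedge, record the cell with this head of the rule (R2) given by the restriction of $\varphi$. Its other wedges were inserted in the first pass. For a label wedge with $j\ge2$, record its cell of type (R1), whose other wedges lie in stars that are already complete. A label wedge with $j=1$ is closed through $T$.

There are $Z^*/m=O(n/k)$ stars with $j=1$, so the counts are as claimed.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
If $\Phi$ is a no-instance, then every weakly fundamental cycle basis of $G$ contains at least $Z^*$ long cycles.
\end{lemma}
\begin{proof}
Let $C_i$ and $H_i$ be as in Lemma~\ref{lem:path}. Every leg lies on a cycle of $G$, and hence on a basis cycle. A sheet has $2qZ\ge10Z$ legs, of which one cycle contains at most $2Z$. For each sheet $\Sigma$, let $t_\Sigma$ be the first index for which $H_{t_\Sigma}$ contains at least $10Z$ legs of $\Sigma$, and let $\Lambda_\Sigma$ be the set of these legs. Then $|\Lambda_\Sigma|\le12Z$, so Lemma~\ref{lem:bundles} partitions $\Lambda_\Sigma$ into at least $4Z$ bundles. Altogether there are at least $4Z^*$ bundles. Say that $C_i$ \emph{opens} a bundle if it is the first basis cycle containing a leg of that bundle.

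Let $\nu_i$ be the number of components of $H_{i-1}$ that contain a center lying on $C_i$, and put $\nu_i'=\max\{\nu_i-1,0\}$. The number of components that contain a center is $Z^*$ in $H_0$, and it drops by at least $\nu_i'$ when $C_i$ is added. Hence
\begin{equation}\label{eq:merge}
\sum_i\nu_i'\le Z^*.
\end{equation}

By Lemma~\ref{lem:path}, each component of $H_{i-1}$ is incident with at most two edges of $C_i$ outside $H_{i-1}$. So any cycle $C_i$ opens at most $2\nu_i\le2\nu_i'+2$ bundles.

Suppose now that $C_i$ is short and opens a bundle at a center $z$ of a sheet $\Sigma$. Then $i\le t_\Sigma$, so all legs of $C_i$ in $\Sigma$ lie in $\Lambda_\Sigma$. By Observation~\ref{obs:sheet} and Lemma~\ref{lem:bundles}, both legs of $C_i$ at $z$ lie in the opened bundle. Thus neither is in $H_{i-1}$, and by Lemma~\ref{lem:path} the cycle $C_i$ meets the component of $z$ in $z$ alone. It follows that $C_i$ opens at most $\nu_i$ bundles. By Observation~\ref{obs:sheet} and Lemma~\ref{lem:short}, it contains a second center, which must lie in another component. Hence $\nu_i\ge2$, and $C_i$ opens at most $2\nu_i'$ bundles.

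Every bundle is opened by some cycle. If the basis has $x$ long cycles, then \eqref{eq:merge} yields $4Z^*\le2Z^*+2x$.
\end{proof}

To pass to forward bases, let $\overleftrightarrow G$ be the digraph obtained by replacing each edge of $G$ with two opposite arcs. The next identity is the unit-weight case of the reduction of Riccardi and Lindner. We include a short proof.

\begin{lemma}[{\cite[Section~4]{RL}}]\label{lem:bidirect}
For unit weights, $\OPTwf(\overleftrightarrow G)=\OPTw(G)+2|E(G)|$.
\end{lemma}
\begin{proof}
Put $\mu=\mu(G)$, so that $\mu(\overleftrightarrow G)=\mu+|E(G)|$. Let $C_1,\dots,C_\mu$ be a weakly fundamental sequence in $G$, and let $e_i\in C_i$ lie on no earlier cycle. List the directed $2$-cycles on all edges other than the $e_i$. Then list, for each $i$, an orientation of $C_i$ followed by the $2$-cycle on $e_i$. This sequence is weakly fundamental, which proves ``$\le$''.

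Conversely, in each cycle of an ordered forward weakly fundamental basis of $\overleftrightarrow G$, mark an arc that lies on no earlier cycle. At least $\mu$ edges of $G$ have both arcs marked. For each of $\mu$ such edges, select the earlier of the two cycles in which its arcs are marked. It is not a $2$-cycle, and no earlier cycle uses either arc of that edge. So the selected cycles project to a weakly fundamental basis of $G$. Each of the other $|E(G)|$ cycles has length at least two.
\end{proof}

\begin{theorem}[Logarithmic hardness]\label{thm:hard}
There are constants $a,b>0$ such that, for connected simple graphs $G$ of bounded degree with $n$ vertices and unit weights, it is NP-hard to distinguish
\[
\OPTw(G)\le an\qquad\text{from}\qquad\OPTw(G)\ge bn\log n .
\]
The same holds for $\OPTwf$ on strongly connected digraphs of bounded degree with unit weights. In particular, for some $\gamma>0$, the forward and the non-forward minimum-weight weakly fundamental cycle basis problems are NP-hard to approximate within $\gamma\log n$.
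\end{theorem}
\begin{proof}
Given an instance $\Phi$ from Proposition~\ref{prop:lc}, we construct $G$ in deterministic polynomial time. For a yes-instance, $\OPTw(G)=O(n)$ by Lemma~\ref{lem:yes}. For a no-instance, $\OPTw(G)\ge kZ^*=\Omega(n\log n)$ by Lemma~\ref{lem:no} and \eqref{eq:size}. As $|E(G)|=O(n)$, Lemma~\ref{lem:bidirect} transfers both bounds to $\overleftrightarrow G$. Any positive $\gamma<b/a$ gives the last claim.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

We showed that a forward weakly fundamental cycle basis within a factor $O(\log n)$ of the lightest forward basis can be found in polynomial time (Theorem~\ref{thm:approx}), and that a logarithmic factor is unavoidable unless $\mathrm P=\mathrm{NP}$, with or without the forward requirement (Theorem~\ref{thm:hard}). Together with Rizzi's algorithm, this places the approximation threshold of both problems at $\Theta(\log n)$.

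Some questions remain. Our constant $\gamma$ is very small and our degree bound is very large, so it would be interesting to find the right constant and to treat cubic graphs or graphs excluding a fixed minor. Moreover, the soundness proof rests on Lemma~\ref{lem:path}, which uses the ordering of the basis. It therefore does not apply to integral cycle bases, and we do not know whether the logarithmic guarantee of Theorem~\ref{thm:approx} is best possible for them.

\begin{thebibliography}{99}\small
\bibitem{AGN} M.~Ab\'ert, T.~Gelander, and N.~Nikolov. Rank, combinatorial cost, and homology torsion growth in higher rank lattices. \emph{Duke Math. J.} 166, 2017.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{Bartal} Y.~Bartal. Graph decomposition lemmas and their role in metric embedding methods. In \emph{Proc. ESA}, 2004.
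\bibitem{BR} U.~Bauer and A.~Rathod. Parameterized inapproximability of Morse matching. arXiv:2109.04529, 2021.
\bibitem{BC} J.~Blocki and M.~Cinkoske. A new connection between node and edge depth robust graphs. In \emph{Proc. ITCS}, 2021. arXiv:1910.08920.
\bibitem{BLPS} B.~A. Burton, T.~Lewiner, J.~Paix\~ao, and J.~Spreer. Parameterized complexity of discrete Morse theory. \emph{ACM Trans. Math. Software} 42, 2016.
\bibitem{DFKP} S.~Dziembowski, S.~Faust, V.~Kolmogorov, and K.~Pietrzak. Proofs of space. In \emph{Proc. CRYPTO}, 2015.
\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{GVY} N.~Garg, V.~V. Vazirani, and M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.} 25, 1996.
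\bibitem{GLS} P.~M. Gleiss, J.~Leydold, and P.~F. Stadler. Circuit bases of strongly connected digraphs. \emph{Discuss. Math. Graph Theory} 23, 2003.
\bibitem{Horton} J.~D. Horton. A polynomial-time algorithm to find the shortest cycle basis of a graph. \emph{SIAM J. Comput.} 16, 1987.
\bibitem{survey} T.~Kavitha, C.~Liebchen, K.~Mehlhorn, D.~Michail, R.~Rizzi, T.~Ueckerdt, and K.~A. Zweig. Cycle bases in graphs: characterization, algorithms, complexity, and applications. \emph{Comput. Sci. Rev.} 3:199--243, 2009.
\bibitem{Kun} G.~Kun. Constraints, MMSNP and expander relational structures. \emph{Combinatorica} 33, 2013.
\bibitem{LP} C.~Liebchen and L.~Peeters. Integral cycle bases for cyclic timetabling. \emph{Discrete Optim.} 6, 2009.
\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.
\bibitem{Margulis} G.~A. Margulis. Explicit constructions of graphs without short cycles and low density codes. \emph{Combinatorica} 2, 1982.
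\bibitem{MLE} B.~Masing, N.~Lindner, and P.~Ebert. Forward and line-based cycle bases for periodic timetabling. \emph{Oper. Res. Forum} 4, 2023.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{RL} G.~Riccardi and N.~Lindner. Characterizations and complexity of minimum forward and integer cycle bases. arXiv:2609.02317, 2026.
\bibitem{Rizzi} R.~Rizzi. Minimum weakly fundamental cycle bases are hard to find. \emph{Algorithmica} 53:402--424, 2009.
\bibitem{Schnitger} G.~Schnitger. On depth-reduction and grates. In \emph{Proc. FOCS}, 1983.
\bibitem{TT} M.~Tancer and M.~Tyomkyn. A note on the computational complexity of weak saturation. arXiv:2501.12096, 2025.
\end{thebibliography}

\end{document}
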